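# Worst-Case Probabilistic Reachable Sets for Saturated Systems with Known Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probabilistic reachable sets of saturated linear systems with a common quadratic Lyapunov function, when only the mean and covariance of the noise are known. We show that a recently proposed expectation bound, based on an effective contraction rate, is false in this generality, and we replace it by three results. For martingale-difference noise, we give the smallest ellipsoid scaling that can be guaranteed from the same scalar data, at every horizon and violation level. For i.i.d. noise and deterministic nominal inputs, we determine each system's worst-case probability of lying outside a closed neighborhood of the origin, up to an enlargement of the set and an explicit remainder that is informative at small violation levels. For i.i.d. noise, a constant nominal input and a strictly contractive system, we obtain an ultimate bound at the unsaturated closed-loop rate whenever that bound fits in the ellipsoid of linearity. On the original example, its area is about 55% smaller than the one previously claimed.

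## I. Introduction

Stochastic model predictive control enforces chance constraints by tightening them with probabilistic reachable sets (PRS) of the prediction error [4]. Under unbounded noise the feedback can saturate, and sets computed for the linear closed loop lose their guarantee.

The contraction analysis of Köhler and Zeilinger [5] gives valid sets in this situation, but it uses the open-loop rate $\lambda$ and gains nothing from the feedback. Karam, Tacchi-Bénard and Fiacchini [1] proposed an effective rate $\bar\lambda^*$ between $\lambda$ and the unsaturated closed-loop rate $\lambda_L$. Their main result [1, Prop. 3] bounds the second moment of the error at this rate, and it also underlies the predictive controller of [2]. The semialgebraic sets of [3] have more flexible shapes, but their non-quadratic certificates require noise moments of order four or higher.

This work uses two moments only. We first show that [1, Prop. 3] is false: no rate below $\lambda$ bounds the second moment in general, however large the region of linearity is. The feedback does improve a *truncated* second moment, and Theorem 1 computes its exact worst case over martingale-difference noises and over systems with the scalar data used in [1]. The resulting PRS is strictly smaller than the open-loop one from the second step on. It requires no minimum size of the region of linearity and stays bounded even for $\lambda=1$.

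For i.i.d. noise and deterministic nominal inputs, Theorem 2 gives upper and lower bounds for each individual system and for sets of any shape. It follows that, at small violation levels and from the second step on, the Markov ellipsoid at rate $\lambda_L$ can itself be shrunk if it fits in the ellipsoid of linearity. Theorem 3 gives a probabilistic ultimate bound (PUB) at rate $\lambda_L$ for any violation level, under the same inclusion, for $\lambda<1$ and a constant nominal input. In these two regimes our sets are strictly smaller than those claimed in [1].

The proofs adapt classical ideas. Product bounds of the type in Theorem 1 go back to Kushner [6]; see [7], [8] for barrier formulations, including time-varying ones. Theorem 2 combines the single-big-jump principle [9], the stopping argument of Hoffmann-Jørgensen [10] and Chebyshev duality [11]. Theorem 3 uses the stationary drift method [12]. Our contribution lies in the exact solution for saturated dynamics, the two-sided estimate that is uniform in the system and the horizon, and the sets that follow from this analysis.

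### A. Notation

The columns and rows of a matrix $B$ are $B_{(i)}$ and $B_i$. For $Q\succ0$, let $\mathscr E(Q,r)=\{x: x^\top Qx\le r\}$. All norms are $\|x\|=(x^\top Px)^{1/2}$, with $P$ from Assumption 2, and $\mathcal B_\rho=\mathscr E(P,\rho^2)$. We write $s_+=\max\{s,0\}$. For a function $g$, the symbols $g^j$ and $g^{-j}$ denote iterates of $g$ and of its inverse.

## II. Preliminaries

### A. Definitions

**Definition 1 (PRS).** Sets $\mathcal R_k$ form a PRS of violation level $\varepsilon\in(0,1)$ if $e_0=0$ implies $\Pr\{e_k\notin\mathcal R_k\}\le\varepsilon$ for all $k\ge1$.

**Definition 2 (PUB, [13]).** A set $\mathcal R$ is a PUB of violation level $\varepsilon$ if, for each $e_0\in\mathbb R^n$, we have $\Pr\{e_k\notin\mathcal R\}\le\varepsilon$ for all sufficiently large $k$.

### B. Problem Statement

Consider $x_{k+1}=Ax_k+B\varphi(u_k)+w_k$, where $x_k\in\mathbb R^n$ and $\varphi$ clips each of the $m$ inputs to $[-1,1]$. Let $z_{k+1}=Az_k+Bv_k$ be the nominal trajectory, $e_k=x_k-z_k$ the error, and $u_k=v_k+Ke_k$. Then
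$$
e_{k+1}=f(e_k,v_k)+w_k,\qquad f(e,v)=Ae+B\big(\varphi(Ke+v)-v\big). \tag{1}
$$
We take $e_0=0$ except in Theorem 3.

**Assumption 1.** For a filtration $(\mathcal F_k)$, the input $v_k$ is $\mathcal F_k$-measurable and $w_k$ is $\mathcal F_{k+1}$-measurable. Moreover, $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[w_kw_k^\top\mid\mathcal F_k]=W\neq0$.

**Assumption 2.** Let $A_J=A+\sum_{i\in J}B_{(i)}K_i$ and $A_K=A+BK$. There are $P\succ0$, $0<\lambda_L<\lambda\le1$ and $r_L>0$ such that
$$
A_J^\top PA_J\preceq\lambda P\quad\forall J\subseteq\{1,\dots,m\},\qquad A_K^\top PA_K\preceq\lambda_LP .
$$
Every $v_k$ is *admissible*, meaning that $\varphi(Ke+v_k)=Ke+v_k$ on the ellipsoid of linearity $\mathscr E(P,r_L)$.

Some results use the following special case of Assumption 1.

**Assumption 3.** The $w_k$ are i.i.d. with mean zero and covariance $W\ne0$, and the $v_k$ are deterministic.

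Write $q_k=\|e_k\|^2$ and $\sigma^2=\mathrm{Tr}(PW)$. Under Assumptions 2 and 3, with $\lambda<1$ and $\sigma^2/(1-\lambda)<r_L$, [1, Prop. 3] asserts that
$$
\mathbb E[q_k]\le\frac{1-(\bar\lambda^*)^k}{1-\bar\lambda^*}\,\sigma^2,
\qquad\text{where}\quad
\frac{\sigma^2}{1-\bar\lambda^*}=\frac{\bar\lambda^*-\lambda_L}{\lambda-\lambda_L}\,r_L \tag{2}
$$
and $\bar\lambda^*\in(\lambda_L,\lambda)$. The sets of [1] follow from (2) by Markov's inequality. Our goal is to find the best guarantees that hold for every noise in the above classes.

## III. Probabilistic Reachable Set Synthesis

### A. Radial Bounds of the Saturated Dynamics

Set $a=\sqrt\lambda$, $b=\sqrt{\lambda_L}$ and $d=(a-b)\sqrt{r_L}$, and define
$$
g(s)=\max\{bs,\ as-d\},\qquad \mu(q)=g(\sqrt q)^2/q .
$$
The function $g$ is a convex increasing bijection of $[0,\infty)$, so $g(\theta s)\le\theta g(s)$ for $\theta\in[0,1]$. The local rate $\mu$ is nondecreasing, equals $\lambda_L$ on $(0,r_L]$, and is always smaller than $\lambda$.

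**Lemma 1.** *Under Assumption 2, for all $e,e'$ and all admissible $v$,*
$$
\|f(e,v)-f(e',v)\|\le a\|e-e'\|,\qquad \|f(e,v)\|\le g(\|e\|).
$$

*Proof.* We use the polytopic embedding of [1], [14] in incremental form. Each component of $\varphi$ is nondecreasing and 1-Lipschitz. Hence
$$
f(e,v)-f(e',v)=\Big(A+\sum_i\delta_iB_{(i)}K_i\Big)(e-e')
$$
for some $\delta\in[0,1]^m$. This matrix is a convex combination of the $A_J$, which proves the first bound.

If $\|e\|^2\le r_L$, then $\|f(e,v)\|=\|A_Ke\|\le b\|e\|$. Otherwise, the first bound with $e'=\sqrt{r_L}\,e/\|e\|$ gives $\|f(e,v)\|\le b\sqrt{r_L}+a(\|e\|-\sqrt{r_L})=a\|e\|-d$. ∎

For any data $(\lambda,\lambda_L,r_L,\sigma^2)$, the radial bound is attained by the *scalar benchmark*
$$
A=a,\quad B=-d,\quad K=r_L^{-1/2},\quad P=1,\quad W=\sigma^2,\quad v_k=0. \tag{3}
$$
This system satisfies Assumption 2 and has $f(e,0)=\mathrm{sign}(e)\,g(|e|)$.

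For $\rho>0$ and $k\ge1$, define the backward radii $\rho_j=g^{-j}(\rho)$ and
$$
S_k(\rho)=\sum_{j=0}^{k-1}\frac{\sigma^2}{\rho_j^2},\qquad
M_k(\rho)=\max_{0\le j<k}\frac{(j+1)\sigma^2}{\rho_j^2}.
$$
We write $S$ and $M$ when the arguments are $k$ and $\rho$.

**Lemma 2.** *Let Assumption 2 hold.*

*(a) The sequence $(\rho_j)$ is convex, with increments at least $\rho-g(\rho)>0$, and*
$$
S\le\frac{\sigma^2}{\rho^2}+\frac{\sigma^2}{\rho(\rho-g(\rho))}. \tag{4}
$$

*(b) For $\theta\in(0,1]$, we have $S_k(\theta\rho)\le S/\theta^2$ and $M_k(\theta\rho)\le M/\theta^2$.*

*(c) For $j<k$, we have $j\sigma^2\le S\rho\rho_j$.*

*(d) $M\le S\le4M$.*

*Proof.* (a) The function $s-g(s)$ is positive and nondecreasing for $s>0$, and $\rho_{j+1}-\rho_j=\rho_{j+1}-g(\rho_{j+1})$. This proves the first claims. For $j\ge1$, it follows that $\rho_j^{-2}\le(\rho_{j-1}^{-1}-\rho_j^{-1})/(\rho-g(\rho))$. Summing gives (4).

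(b) Since $g^j(\theta\rho_j)\le\theta\rho$, we have $g^{-j}(\theta\rho)\ge\theta\rho_j$.

(c) Let $j\ge1$ and $l_i=\rho+i(\rho_j-\rho)/j$. Convexity gives $\rho_i\le l_i$ for $i\le j$. Thus $S/\sigma^2\ge\sum_{i<j}(l_il_{i+1})^{-1}=j/(\rho\rho_j)$.

(d) The radii increase, so $M\le S$. For $j<k$, put $y_j=\rho_j\sqrt M/\sigma$. Then $y_j\ge\sqrt{j+1}$, with equality at some $j=\ell-1$. At that index, the left increment is at most $\sqrt\ell-\sqrt{\ell-1}$ and the right increment is at least $\sqrt{\ell+1}-\sqrt\ell$, whenever they exist. The convex sequence $(y_j)_{j<k}$ therefore has a supporting line
$$
L(j)=\sqrt\ell+\frac{j-\ell+1}{x},\qquad \sqrt\ell+\sqrt{\ell-1}\le x\le\sqrt\ell+\sqrt{\ell+1}.
$$
Since $|x-2\sqrt\ell|\le1$,
$$
\frac{L(-1/2)}{x}=\frac14+\frac{2-(x-2\sqrt\ell)^2}{4x^2}>\frac14 .
$$
In particular, $L>0$ on $[-1/2,\infty)$, and
$$
\frac SM=\sum_{j<k}y_j^{-2}\le\sum_{j\ge0}\frac1{L(j-\frac12)L(j+\frac12)}=\frac{x}{L(-1/2)}<4. \qquad ∎
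$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and put $X_t=e_t/\rho_{k-t}$ for $0\le t\le k$. Let $\tau\le k$ be a stopping time and $0\le c<c'\le1$. On the event $\{\|X_\tau\|\le c\}$,*
$$
\Pr\Big\{\max_{\tau\le t\le k}\|X_t\|>c'\ \Big|\ \mathcal F_\tau\Big\}\le\frac{S}{(c'-c)^2}. \tag{5}
$$
*Moreover,*
$$
\mathbb E\big[\min\{1,q_k/\rho^2\}\big]\le S. \tag{6}
$$

*Proof.* Let $Y_t=f(e_t,v_t)/\rho_{k-t-1}$. Lemma 1 and convexity of $g$ show that
$$
\|X_t\|\le1\ \implies\ \|Y_t\|\le\|X_t\|. \tag{7}
$$
Let $U(x)=(\|x\|-c)_+^2$ be the squared distance to $\mathcal B_c$, and let $z$ be the point of $\mathcal B_c$ nearest to $Y_t$. Then
$$
\mathbb E[U(X_{t+1})\mid\mathcal F_t]\le\mathbb E[\|X_{t+1}-z\|^2\mid\mathcal F_t]=U(Y_t)+\sigma^2/\rho_{k-t-1}^2 .
$$
Let $\nu$ be the first $t\in[\tau,k]$ with $\|X_t\|>c'$, or $k$ if there is none. For $\tau\le t<\nu$, (7) gives $U(Y_t)\le U(X_t)$. Summing yields $\mathbb E[U(X_\nu)\mid\mathcal F_\tau]\le S$ on $\{\|X_\tau\|\le c\}$, and Markov's inequality proves (5).

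For (6), take $\tau=0$, $c=0$ and $c'=1$, and use $\min\{1,\|X_k\|^2\}\le U(X_\nu)$. ∎

### B. Base PRS Construction

We first explain why the construction cannot rest on the second moment.

**Proposition 1.** *Let Assumption 2 hold, with deterministic $v_k$. Over the laws allowed by Assumption 3,*
$$
\sup\mathbb E[q_k]\ge\sum_{j=0}^{k-1}\mathrm{Tr}\big((A^j)^\top PA^jW\big).
$$
*For the benchmark (3), the supremum equals $\sigma^2\sum_{j<k}\lambda^j$, whatever the value of $r_L$. Hence (2) is false for every $k\ge2$.*

*Proof.* Take $w_t=\chi_t\zeta_t/\sqrt p$, with independent $\chi_t\sim\mathrm{Bernoulli}(p)$ and $\zeta_t\sim\mathcal N(0,W)$. Let $o_k=\sum_{j<k}A^jw_{k-1-j}$. Then $\mathbb E\|o_k\|^2$ equals the displayed sum for every $p$.

The input term in (1) is bounded, so $\|e_k-o_k\|\le C_k$ with $C_k$ independent of $p$. Also, $e_k=o_k=0$ when $\chi_0=\dots=\chi_{k-1}=0$. Hence $\mathbb E\|e_k-o_k\|^2\le C_k^2kp$, which tends to zero with $p$. This proves the lower bound.

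The matching upper bound for (3) follows from $\mathbb E[q_{t+1}]\le\lambda\mathbb E[q_t]+\sigma^2$. ∎

**Remark 1.** The gap lies in the proof of [1, Prop. 2], which in effect replaces $\mathbb E[q_k\mid q_k>r_L]$ by $\mathbb E[q_k]$. Rare excursions can carry almost all of the second moment. Proposition 1 also applies to [2, Prop. 3]. It does not contradict the Gaussian simulations in [1].

To treat the truncated moment, let $T(q)=g(\sqrt q)^2+\sigma^2$. This is an increasing bijection from $[0,\infty)$ to $[\sigma^2,\infty)$. For $r>T^k(0)$ and $0\le j\le k$, define
$$
r_j=T^{-j}(r),\qquad\mu_j=\mu(r_j).
$$
Then $r_j>T^{k-j}(0)$. In particular, $r_k>0$ and
$$
r_j-\sigma^2=\mu_{j+1}r_{j+1}>0\qquad(j<k). \tag{8}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $k\ge1$ and $r>T^k(0)$. Then*
$$
\Pr\{q_k\ge r\}\le\mathbb E\big[\min\{1,q_k/r\}\big]\le\pi_k(r), \tag{9}
$$
*where*
$$
\pi_k(r)=1-\prod_{j=0}^{k-1}\Big(1-\frac{\sigma^2}{r_j}\Big)=\frac{\sigma^2}{r}\sum_{j=0}^{k-1}\mu_1\mu_2\cdots\mu_j \tag{10}
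$$
*and an empty product equals one. For all data $(\lambda,\lambda_L,r_L,\sigma^2)$ and all such $k$ and $r$, both inequalities in (9) are equalities for the benchmark (3), under some noise satisfying Assumption 1.*

*Proof.* Fix $t<k$ and put $j=k-1-t$. Lemma 1 gives $\mathbb E[q_{t+1}\mid\mathcal F_t]\le T(q_t)$. For $q\le r_{j+1}$, monotonicity of $\mu$ gives $T(q)\le\mu_{j+1}q+\sigma^2$. By (8), this implies
$$
1-\frac{T(q)}{r_j}\ge\Big(1-\frac{\sigma^2}{r_j}\Big)\Big(1-\frac q{r_{j+1}}\Big).
$$
Therefore
$$
\mathbb E\Big[\Big(1-\frac{q_{t+1}}{r_j}\Big)_+\,\Big|\,\mathcal F_t\Big]\ge\Big(1-\frac{\sigma^2}{r_j}\Big)\Big(1-\frac{q_t}{r_{j+1}}\Big)_+ ,
$$
where the case $q_t>r_{j+1}$ is trivial. Iterating from $q_0=0$ gives $\mathbb E[(1-q_k/r)_+]\ge\prod_{j<k}(1-\sigma^2/r_j)$, which is (9).

The first expression in (10) equals $\sum_{j<k}(\sigma^2/r_j)\prod_{i<j}(1-\sigma^2/r_i)$. By (8), the inner product equals $\mu_1\cdots\mu_j\,r_j/r$. This proves the second expression.

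For sharpness, we construct a noise for (3) that keeps $q_t\in\{0,r_{k-t}\}$. Again let $j=k-1-t$.

- If $e_t=0$, let $w_t=\pm\sqrt{r_j}$ with probability $\sigma^2/(2r_j)$ each, and $w_t=0$ otherwise.
- If $q_t=r_{j+1}$, put $y=f(e_t,0)$, so that $y^2=r_j-\sigma^2$. Let $e_{t+1}=\pm\sqrt{r_j}$ with probabilities $(1\pm y/\sqrt{r_j})/2$, and let $w_t=e_{t+1}-y$.

In both cases, $w_t$ has conditional mean zero and conditional variance $\sigma^2$. At the final time $q_k\in\{0,r\}$, and $\Pr\{q_k=0\}=\prod_{j<k}(1-\sigma^2/r_j)$. ∎

Formula (10) has the same structure as (2), with the powers of one effective rate replaced by products of local rates along the backward trajectory. If $r_1,\dots,r_{k-1}\le r_L$, it is exactly the Markov bound at rate $\lambda_L$.

**Corollary 1.** *Under Assumptions 1 and 2, the equation $\pi_k(r)=\varepsilon$ has a unique solution $\hat r_k$, and the sets $\mathscr E(P,\hat r_k)$ form a PRS of violation level $\varepsilon$. At no time $k$ is a smaller scaling valid for all systems and noises satisfying these assumptions with the same data $(\lambda,\lambda_L,r_L,\sigma^2)$. Moreover,*
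$$
\hat r_k<\frac{\sigma^2}{\varepsilon}\sum_{j<k}\lambda^j\quad(k\ge2),\qquad \sup_k\hat r_k<\infty .
$$

*Proof.* Each $r_j$ is continuous, strictly increasing and unbounded in $r$, and $r_{k-1}\to\sigma^2$ as $r\downarrow T^k(0)$. Thus $\pi_k$ decreases continuously and strictly from one to zero. The PRS property follows from (9).

If $r<\hat r_k$, choose $r'$ strictly between $\max\{r,T^k(0)\}$ and $\hat r_k$. The extremal noise for $r'$ gives $\Pr\{q_k>r\}\ge\pi_k(r')>\varepsilon$. This proves minimality. The strict bound on $\hat r_k$ follows from (10) and $\mu_j<\lambda$.

Finally, by (6) and minimality, $\hat r_k\le\rho^2$ whenever the right side of (4) is at most $\varepsilon$. That expression does not depend on $k$ and tends to zero as $\rho\to\infty$. ∎

For $\lambda=1$, the PRS is thus bounded in time even though the worst-case second moment can grow linearly.

### C. Tightening of the Base PRS under I.I.D. Noise

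The extremal noise of Theorem 1 adapts its jumps to the time remaining. An i.i.d. noise must use the same law at every step, which allows a further reduction.

Fix $k$. Let $\Psi_j(x)$ be the state at time $k$ of the noiseless recursion (1), started from $x$ at time $k-j$. For a closed set $\mathcal R$, define
$$
N_{\mathcal R}(x)=\#\{0\le j<k:\Psi_j(x)\notin\mathcal R\},
$$
$$
\Phi_k(\mathcal R)=\inf\big\{\mathrm{Tr}(QW):\ Q\succeq0,\ \ x^\top Qx\ge N_{\mathcal R}(x)\ \ \forall x\in\mathrm{range}\,W\big\}.
$$
For a constant nominal input, $N_{\mathcal R}(x)$ counts how many of the first $k$ points of the noiseless trajectory from $x$ lie outside $\mathcal R$. Let $p_k(\mathcal R)$ be the supremum of $\Pr\{e_k\notin\mathcal R\}$ over all laws allowed by Assumption 3.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Let $\mathcal R\supseteq\mathcal B_\rho$ be closed, let $\theta\in(0,1]$, and put $\mathcal R^+=\mathcal R+\mathcal B_{\theta\rho}$. Then $\Phi_k(\mathcal R)\le M$, and*
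$$
p_k(\mathcal R^+)\le\Phi_k(\mathcal R)+\frac{100S^2}{\theta^2},\qquad
p_k(\mathcal R)\ge\Phi_k(\mathcal R^+)-\frac{100S^2}{\theta^2}. \tag{11}
$$

*Proof.* We compare $e_k$ with the response to a single disturbance, and then optimize over the law. Write $\omega_j=w_{k-1-j}$ and $H_j=\{3\|\omega_j\|>\rho_j\}$ for $0\le j<k$.

*Step 1: counting large disturbances.* For $s\ge0$,
$$
\#\{j<k:s>\rho_j\}\le\frac{Ms^2}{\sigma^2},\qquad
\sum_{j<k:\ s>\rho_j}j\le\frac{S^2\rho^2s^2}{\sigma^4}. \tag{12}
$$
Indeed, if $i$ is the largest index involved, the left sides are $i+1$ and $i(i+1)/2\le i^2$. The definition of $M$ and Lemma 2(c) then apply. Since the $\omega_j$ have a common law, taking $s=3\|w_0\|$ gives
$$
\sum_j\Pr(H_j)\le9M,\qquad\sum_jj\Pr(H_j)\le\frac{9S^2\rho^2}{\sigma^2}. \tag{13}
$$
By Lemma 1, $\Psi_j(x)\notin\mathcal R$ implies $\|x\|>\rho_j$. So (12) shows that $Q=MP/\sigma^2$ is feasible, and $\Phi_k(\mathcal R^+)\le\Phi_k(\mathcal R)\le M$.

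*Step 2: leaving $\mathcal B_\rho$ without a large disturbance.* Let $Z_0$ be the event that $\|e_k\|>\rho$ and no $H_j$ occurs. With $X_t$ as in Lemma 3, let $\tau$ be the first time at which $\|X_t\|>1/3$, or $k$ if there is none. On $Z_0$, (7) gives $1/3<\|X_\tau\|\le2/3$, while $\|X_k\|>1$. Apply (5) from time zero with $(c,c')=(0,1/3)$, and from time $\tau$ with $(c,c')=(2/3,1)$. This yields
$$
\Pr(Z_0)\le81S^2 .
$$

*Step 3: tracking a large disturbance.* Put $D_j=\|e_k-\Psi_j(\omega_j)\|$. At time $k-j$, the squared distance between $e_{k-j}$ and $\omega_j$ is at most $q_{k-j-1}$. By Lemma 1 and $a\le1$, each later step adds at most $\sigma^2$ to the conditional mean square distance between the noisy and noiseless trajectories. Hence $\mathbb E[D_j^2\mid\mathcal F_{k-j}]\le q_{k-j-1}+j\sigma^2$, and
$$
\Pr\{D_j>\theta\rho\mid\mathcal F_{k-j}\}\le\min\Big\{1,\frac{q_{k-j-1}}{\theta^2\rho^2}\Big\}+\frac{j\sigma^2}{\theta^2\rho^2}.
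$$
By (6) and Lemma 2(b), the minimum has expectation at most $S/\theta^2$. The event $H_j$ belongs to $\mathcal F_{k-j}$ and is independent of $q_{k-j-1}$. For $Z_1=\bigcup_j(H_j\cap\{D_j>\theta\rho\})$, (13) therefore gives
$$
\Pr(Z_1)\le\frac{9MS+9S^2}{\theta^2}\le\frac{18S^2}{\theta^2}.
$$

*Step 4: bounds for a fixed law.* Suppose that $e_k\notin\mathcal R^+$ and that neither $Z_0$ nor $Z_1$ occurs. Then $D_j\le\theta\rho$ for some $j$, so $\Psi_j(\omega_j)\notin\mathcal R$. A union bound gives
$$
\Pr\{e_k\notin\mathcal R^+\}\le\mathbb E[N_{\mathcal R}(w_0)]+99S^2/\theta^2 .
$$
Every feasible $Q$ satisfies $\mathbb E[N_{\mathcal R}(w_0)]\le\mathrm{Tr}(QW)$. This proves the first inequality in (11).

For the second, write $N=N_{\mathcal R^+}$. The events $E_j=\{\Psi_j(\omega_j)\notin\mathcal R^+\}\subseteq H_j$ are independent, and their probabilities sum to $\mathbb E[N(w_0)]\le M$. Outside $Z_1$, each $E_j$ implies $e_k\notin\mathcal R$. Bonferroni's inequality gives
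$$
\Pr\{e_k\notin\mathcal R\}\ge\mathbb E[N(w_0)]-M^2/2-18S^2/\theta^2. \tag{14}
$$

*Step 5: choosing the law.* Work in $\mathrm{range}\,W$, where $W$ is positive definite. For $\Sigma\succeq0$, define
$$
\psi(\Sigma)=\sup\Big\{\sum_ic_iN(x_i):\ c_i\ge0,\ \sum_ic_ix_ix_i^\top\preceq\Sigma\Big\},
$$
where the supremum is over finite families. This function is concave and positively homogeneous, and it is finite by Step 1. It thus has a supergradient $Q$ at the interior point $W$.

Testing the supergradient inequality at $0$ and $2W$ gives $\psi(W)=\mathrm{Tr}(QW)$. Testing it at $xx^\top$ then gives $x^\top Qx\ge N(x)\ge0$. Hence $\psi(W)\ge\Phi_k(\mathcal R^+)$.

Take a family feasible for $\psi(W)$ and discard the points with $N(x_i)=0$. The remaining points satisfy $\|x_i\|>\rho$, so $c=\sum_ic_i\le\sigma^2/\rho^2\le S$. Put $\bar x=\sum_ic_ix_i$. The Cauchy–Schwarz inequality gives $\bar x\bar x^\top\preceq cW$, and therefore
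$$
\Gamma=(1+c)W-\sum_ic_ix_ix_i^\top-\bar x\bar x^\top\succeq0 .
$$
Let $w_0=x_i$ with probability $c_i/(1+c)$, and draw it from $\mathcal N(-\bar x,\Gamma)$ with the remaining probability $1/(1+c)$. This law has mean zero and covariance $W$, and $\mathbb E[N(w_0)]\ge\sum_ic_iN(x_i)/(1+S)$. Consequently,
$$
\sup\mathbb E[N(w_0)]\ge\frac{\Phi_k(\mathcal R^+)}{1+S}\ge\Phi_k(\mathcal R^+)-S^2 .
$$
Combining this with (14) completes the proof. ∎

**Remark 2.** Suppose that $\lambda<1$ and $W\succ0$, and let $\mathcal B_\rho$ be the largest ball about the origin in $\mathcal R\neq\mathbb R^n$. Then $S\le\sigma^2/((1-\lambda)\rho^2)$. Testing a feasible $Q$ at points outside $\mathcal R$ with norm close to $\rho$ gives $\Phi_k(\mathcal R)\ge\lambda_{\min}(PW)/\rho^2$. For a fixed system, the remainder in (11) is thus $O(\Phi_k(\mathcal R)^2/\theta^2)$, uniformly in $k$.

For ellipsoids, Theorem 2 gives the leading term of the worst case in closed form.

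**Corollary 2.** *There is an absolute constant $C$ such that, under Assumptions 2 and 3,*
$$
p_k(\mathcal B_\rho)\le M+CM^{4/3}\qquad\text{for all }k\ge1,\ \rho>0.
$$
*For the benchmark (3), we also have $p_k(\mathcal B_\rho)\ge M-CM^{4/3}$.*

*Proof.* If $M>1$, both claims hold with $C=1$. Otherwise, let $\theta=M^{1/3}$. Theorem 2 at radius $\rho/(1+\theta)$, together with Lemma 2(b) and (d), gives
$$
p_k(\mathcal B_\rho)\le(1+\theta)^2M+1600(1+\theta)^4M^2/\theta^2 .
$$
For (3), we have $N_{\mathcal B_s}(x)=\#\{j<k:|x|>g^{-j}(s)\}$, so $\Phi_k(\mathcal B_s)=M_k(s)$. The same results then give
$$
p_k(\mathcal B_\rho)\ge M/(1+\theta)^2-1600M^2/\theta^2 .
$$
Both claims follow because $\theta M=M^2/\theta^2=M^{4/3}$. ∎

When the radii $\rho_j$, $j<k$, stay below $\sqrt{r_L}$, the Markov factor $\sum_{j<k}\lambda_L^j$ is thus replaced by $\max_{j<k}(j+1)\lambda_L^j$ to leading order. For long horizons and $\lambda_L$ near one, this is smaller by a factor approaching $\exp(1)$. A gain persists when only the target ellipsoid lies in $\mathscr E(P,r_L)$.

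**Corollary 3.** *There are $\kappa\in(0,1)$ and $\varepsilon_0>0$, depending only on $\lambda_L$, with the following property. Let Assumptions 2 and 3 hold, with $k\ge2$ and $\varepsilon\le\varepsilon_0$. If*
$$
r=\kappa\,\frac{1-\lambda_L^k}{\varepsilon(1-\lambda_L)}\,\sigma^2\le r_L,
$$
*then $\Pr\{e_k\notin\mathscr E(P,r)\}\le\varepsilon$.*

*Proof.* With $\rho^2=r\le r_L$, Lemma 2(a) gives $\rho_j\ge\rho(1+j(1-b))$. Hence $M\le\gamma_k\sigma^2/r$, where
$$
\gamma_k=\max_{j<k}\frac{j+1}{(1+j(1-b))^2}.
$$
Let $\Lambda_k=\sum_{i<k}b^{2i}$. We have
$$
(1+j(1-b))\sum_{i\le j}b^i=\sum_{i\le j}b^i+j(1-b^{j+1})\ge j+1 .
$$
For $j\ge1$, the $j$th term in $\gamma_k$ is therefore at most $(\sum_{i\le j}b^i)^2/(j+1)$. By Cauchy–Schwarz, this is strictly smaller than $\Lambda_{j+1}$. The term $j=0$ equals one, so $\gamma_k<\Lambda_k$ for all $k\ge2$.

Since $\gamma_k$ is eventually constant and $\Lambda_k$ increases, $\kappa_0=\sup_{k\ge2}\gamma_k/\Lambda_k<1$. Choose $\kappa\in(\kappa_0,1)$. Then $M\le\varepsilon\kappa_0/\kappa$, and Corollary 2 gives the claim for sufficiently small $\varepsilon_0$. ∎

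For $k\ge2$ and $\varepsilon\le\varepsilon_0$, this set is valid and strictly smaller than the one claimed in [1], whenever the latter lies in $\mathscr E(P,r_L)$.

### D. PUB Construction at the Closed-Loop Rate

In steady state, the closed-loop rate can be reached without a smallness condition on $\varepsilon$.

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $\lambda<1$ and $v_k\equiv v$. Let $c>\sigma^2/\varepsilon$, and let $r$ be the unique solution of $(1-\mu(r))r=c$. Then $\mathscr E(P,r)$ is a PUB of violation level $\varepsilon$. If $c\le(1-\lambda_L)r_L$, the same is true of the set on the left of the inclusion*
$$
\mathscr E\big(P-A_K^\top PA_K,\ c\big)\subseteq\mathscr E\Big(P,\frac c{1-\lambda_L}\Big). \tag{15}
$$

*Proof.* Let $h(e)=\|e\|^2-\|f(e,v)\|^2$. Lemma 1 gives $h(e)\ge\|e\|^2-g(\|e\|)^2\ge0$, and (1) gives
$$
\mathbb E[h(e_k)]=\sigma^2+\mathbb E[q_k]-\mathbb E[q_{k+1}].
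$$
Let $e'_t$ solve (1) from $e'_1=e_0$, driven by $w_1,w_2,\dots$. Then $e'_{k+1}$ has the law of $e_k$, and $\|e_{k+1}-e'_{k+1}\|\le a^k\|e_1-e_0\|$. Minkowski's inequality yields
$$
\big|\mathbb E[q_{k+1}]^{1/2}-\mathbb E[q_k]^{1/2}\big|\le a^k\,\mathbb E[\|e_1-e_0\|^2]^{1/2}.
$$
Since $a<1$, the sequence $\mathbb E[q_k]$ converges, so $\mathbb E[h(e_k)]\to\sigma^2$. Therefore
$$
\limsup_{k\to\infty}\Pr\{h(e_k)>c\}\le\sigma^2/c<\varepsilon ,
$$
and $\{h\le c\}$ is a PUB.

The function $s^2-g(s)^2=(s-g(s))(s+g(s))$ increases continuously and strictly from zero to infinity. Hence $r$ is well defined and $\{h\le c\}\subseteq\mathscr E(P,r)$.

If $c\le(1-\lambda_L)r_L$, then $r=c/(1-\lambda_L)\le r_L$. On $\{h\le c\}$ the input is then unsaturated, so $h(e)=e^\top(P-A_K^\top PA_K)e$ there. The left side of (15) thus contains $\{h\le c\}$. The inclusion (15) follows from $P-A_K^\top PA_K\succeq(1-\lambda_L)P$. ∎

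If the PUB claimed in [1] lies in $\mathscr E(P,r_L)$, then (15), with $c$ close to $\sigma^2/\varepsilon$, gives a strictly smaller one. The condition $\sigma^2/(1-\lambda)<r_L$ is not needed.

## IV. Numerical Example

We revisit the example of [1], with saturation level $10$, $v_k=0$, $W=I$ and
$$
A=\begin{bmatrix}0.89&0.1\\0.1&0.89\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-0.282&-0.8415\end{bmatrix},\quad P=\begin{bmatrix}3.54&0.67\\0.67&3.51\end{bmatrix}.
$$
All figures use $\sigma^2=7.05$ and the rounded values reported there: $\lambda=0.9802$, $\lambda_L=0.7684$, $r_L=485.47$ and $\bar\lambda^*=0.7826$.

**Failure of the earlier bounds.** Proposition 1 gives $\sup\mathbb E[q_2]>12.9$, while (2) claims $\mathbb E[q_2]<12.6$.

The PRS of [1] also fails at small levels. Let $\xi_\pm=(1,\pm1)^\top/\sqrt2$. Let the noise take each of the four values $\pm t\xi_+$, $\pm t\xi_-$ with probability $1/(2t^2)$, and be zero otherwise. It has mean zero and covariance $I$.

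With probability $50t^{-2}(1-2t^{-2})^{49}$, exactly one of the first 50 disturbances is nonzero and it is parallel to $\xi_+$. We have $A\xi_+=0.99\xi_+$ and $\|\xi_+\|^2=4.195$, and the input is bounded. On this event, for large $t$,
$$
q_{50}\ge(4.195\cdot0.99^{98}-o(1))\,t^2>1.5\,t^2 .
$$
At $\varepsilon=49/t^2$, the scaling claimed in [1] is below $0.67\,t^2$. For large $t$, it is therefore exceeded with probability greater than $\varepsilon$.

**Valid sets at $\varepsilon=0.2$.** For $r=200$, we have $T(r)<r$, so Theorem 1 applies at every $k$. The first twenty factors in (10) have product above $0.8295$. The increments of $\sqrt{r_j}$ increase, with $\sqrt{r_{19}}>65.4$ and $\sqrt{r_{20}}-\sqrt{r_{19}}>3.12$. Telescoping as in Lemma 2(a) gives $\sum_{j\ge20}\sigma^2/r_j<0.035$. Thus $\pi_k(200)<1-0.8295\cdot0.965<0.2$ for all $k$.

Theorem 3 with $c=35.3$ gives the PUB $\mathscr E(Q_0,35.3)\subseteq\mathscr E(P,153)$, where
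$$
Q_0=P-A_K^\top PA_K\approx\begin{bmatrix}0.837&0.369\\0.369&3.460\end{bmatrix}.
$$

| Construction | Set | Guarantee | Relative area |
|---|---|---|---|
| Open-loop rate [1], [5] | $\mathscr E(P,1777)$ | all times | 10.97 |
| Effective rate [1] | $\mathscr E(P,162)$ | rests on (2) | 1 |
| Theorem 1 | $\mathscr E(P,200)$ | all times, martingale-difference noise | 1.23 |
| Theorem 3 | $\mathscr E(Q_0,35.3)$ | ultimate bound, i.i.d. noise | 0.45 |

## V. Conclusion

When only two noise moments are known, saturated feedback cannot bring the worst-case second moment below its open-loop value, but it does reduce the size of the reachable sets. We determined the optimal ellipsoid scaling for martingale-difference noise from the data $(\lambda,\lambda_L,r_L,\sigma^2)$. For i.i.d. noise, we identified the leading term of the worst-case violation probability and gave conditions for an ultimate bound at the closed-loop rate.

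The constants in Theorem 2 are not optimized, so Corollaries 2 and 3 are informative only at small violation levels. The exact finite-horizon i.i.d. worst case at moderate levels remains open, as does the efficient evaluation of $\Phi_k$ in high dimension.
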